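# AUDIT-STORM: Fully-Adaptive Variance Reduction Beyond the Initial Function Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive variance reduction (VR) methods find stationary points of non-convex objectives at the rate $T^{-1/3}$ without being told the problem parameters. Their guarantees, from META-STORM to the most recent ones, charge for the entire initial gap $F(x_1)-F^*$. We prove that this gap can be replaced by an *effective gap*, which discounts each function value according to the smallest gradient norm on its level set. Our algorithm, AUDIT-STORM, needs only a lower bounded objective, bounded variance and averaged smoothness. In the worst case it matches the leading terms of the optimally tuned rate up to an absolute constant. If the initial sublevel set is bounded, the same algorithm converges at the rate $o(T^{-1/3})$ whenever the critical values have measure zero, and at the rate $\widetilde O(T^{-1/2})$ whenever the objective is analytic or semialgebraic. A matching lower bound holds for every profile of the effective gap.

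## 1 Introduction

We seek approximate stationary points of the problem

$$\min_{x\in\mathbb R^d}F(x):=\mathbb E_{\xi}[f(x,\xi)],$$

where $F$ may be non-convex and $T$ stochastic gradient evaluations are available. Write $\Delta=F(x_1)-\inf F$ for the initial gap, $\beta$ for the averaged smoothness constant and $\sigma^2$ for the variance. Tuned VR methods attain a gradient norm with leading term $(\beta\sigma\Delta/T)^{1/3}$ [9], and this is optimal in the worst case [1].

Fully-adaptive methods aim for this rate without knowing $\beta$, $\sigma$ or $\Delta$. META-STORM, by Liu, Nguyen, Nguyen, Ene and Nguyen [19], attains $\widetilde O(T^{-1/2}+\sigma^{1/3}T^{-1/3})$ when the noise is almost surely bounded. Later works removed the boundedness assumption and the logarithm [15, 14], and came within a factor logarithmic in $\Delta$ of the tuned complexity [13].

All these bounds treat each unit of decrease in $F$ as if it had to be earned where the gradient is as small as the target accuracy. For many objectives, such points occupy only a small set of function values. We show that an algorithm can exploit this without knowing the set or its size.

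**Our contributions:**

- We propose AUDIT-STORM and prove that its complexity for accuracy $\varepsilon$ is the tuned complexity with $\Delta$ replaced by an effective gap $\Delta_\varepsilon\le\Delta$ (Theorem 2.1). Logarithms multiply only the cost $\sigma^2/\varepsilon^2$ of estimating one gradient. The guarantee holds in mean square and with high probability.
- The rate improves on $T^{-1/3}$ automatically. It reaches $\widetilde O(T^{-1/2})$ for all analytic or semialgebraic objectives with a bounded initial sublevel set, however degenerate their saddle points and local minima are (Corollaries 2.3 and 2.4).
- The dependence on the effective gap is optimal among randomized algorithms (Theorem 2.5).

**Table 1.** Bounds on the gradient norm for fully-adaptive methods. All rows use Assumptions 1–3 of Section 1.2. "Moment" is the order of the moment that is controlled. The factors $\kappa_1,\kappa_2$ depend polynomially on the problem parameters, and $\Gamma$ is $1+|\log_2\Delta|$ up to iterated logarithms. Our rows hold for $T\ge\max\{T_0,\beta,1/\beta\}$, where $T_0$ is absolute.

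| Method | Convergence rate | Moment | Further assumptions |
|---|---|---|---|
| META-STORM [19] | $(\kappa_1+\kappa_2\log(1+\sigma^2T))(T^{-1/2}+\sigma^{1/3}T^{-1/3})$ | 6/7 | bounded noise |
| Ada-STORM [15] | $\mathrm{poly}(\Delta,\beta,\sigma)\,T^{-1/3}$ | 1 | none |
| Jiang et al. [14] | $(\Delta+\beta+\sigma)T^{-1/3}$, and $(\Delta+\beta)T^{-1/2}$ if $\sigma=0$ | 1 | none |
| Jiang [13] | $(\Gamma\beta\sigma\Delta/T)^{1/3}+\sqrt{\Gamma(\beta\Delta+\sigma^2)/T}$ | 2 | none |
| AUDIT-STORM | $(\beta\sigma\Delta/T)^{1/3}+(\sqrt{\beta\Delta}+\sigma\log^2T)/\sqrt T$ | 2 | none |
| same algorithm | $o(T^{-1/3})$ | 2 | $\Delta_0=0$, see (2) |
| same algorithm | $\beta\ell/T+(\sqrt{\beta\sigma\ell}+\sigma\log^2T)/\sqrt T$ | 2 | $\ell<\infty$, see (2) |

### 1.1 Related work

**Adaptive variance reduction:** The recursive momentum estimator that we use is STORM [8], which was first made fully adaptive in [18]. Normalized steps follow [9, 6]. From [19] we take the use of two gradients at one point as a proxy for the noise.

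The strongest earlier guarantee that we know is Jiang's [13]. It has no logarithm of $T$, needs no horizon, and also covers heavy tails and a separate smoothness constant for the noise. We do not improve on those features. Its rate under our assumptions is $T^{-1/3}$, with the full gap. The momentum schedule $\max\{a,1/t\}$ and the median estimate of a gradient norm appear in [13]. Classifying blocks of iterations by the size of the estimator appears in [14].

**Łojasiewicz inequalities:** The least gradient norm on a level set, and the integral of its reciprocal as a bound on the length of gradient curves, come from [20, 17, 3]. Near-critical values were studied by Yomdin [22]. With exact gradients, Josz [16] obtains faster rates for definable functions from length bounds. In the stochastic setting, Fatkhullin et al. [10] analyze tuned methods under a global Kurdyka–Łojasiewicz inequality, which makes every critical point a global minimizer. Masiha et al. [21] prove lower bounds under conditions of that type, using rotated chains as we do. Theorem 2.1 assumes no such inequality.

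**Other techniques:** Counting accepted and rejected steps is standard for stochastic line search [5], and a final validation of candidates is used in [11, 2]. Sampling gradients inside a step is used in [7]. Our error estimate is an instance of multilevel Monte Carlo [12].

### 1.2 Problem definition and assumptions

The algorithm chooses a finite set of points, a fresh sample $\xi$ is drawn, and the algorithm observes $g(x,\xi)$ at each chosen point. Each point costs one evaluation. The main example is $g=\nabla f$, but as in [1] we allow any measurable random vector field. The function $F$ is differentiable, and we assume the following.

**1. Lower bounded function value:** $F^*:=\inf F>-\infty$.

**2. Unbiased estimator with bounded variance:** $\mathbb E\,g(x,\xi)=\nabla F(x)$ and $\mathbb E\|g(x,\xi)-\nabla F(x)\|^2\le\sigma^2$ for all $x$.

**3. Averaged smoothness:** $\mathbb E\|g(x,\xi)-g(y,\xi)\|^2\le\beta^2\|x-y\|^2$ for all $x,y$, where $\beta>0$.

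By Jensen's inequality, $\nabla F$ is $\beta$-Lipschitz. Define the least slope at level $v$ and the **effective gap** by

$$s(v)=\inf\{\|\nabla F(x)\|:F(x)=v\},\qquad \Delta_\varepsilon=\int_{F^*}^{F(x_1)}\min\Big\{1,\frac{\varepsilon}{s(v)}\Big\}\,dv,\tag{1}$$

with $\inf\emptyset=\varepsilon/0=\infty$. The function $s$ is Borel, because $\{s<r\}=F(\{\|\nabla F\|<r\})$ is a countable union of compact sets. Writing $|\cdot|$ for Lebesgue measure, put

$$\Delta_0=\big|\{v\in[F^*,F(x_1)]:s(v)=0\}\big|,\qquad \ell=\int_{F^*}^{F(x_1)}\frac{dv}{s(v)}\in[0,\infty].\tag{2}$$

Then $\Delta_\varepsilon$ is nondecreasing in $\varepsilon$, the ratio $\Delta_\varepsilon/\varepsilon$ is nonincreasing, and

$$\Delta_\varepsilon\le\min\{\Delta,\varepsilon\ell\},\qquad \lim_{\varepsilon\downarrow0}\Delta_\varepsilon=\Delta_0.\tag{3}$$

Our rate is expressed through

$$N(\varepsilon)=\frac{\beta\Delta_\varepsilon}{\varepsilon^2}+\frac{\beta\sigma\Delta_\varepsilon}{\varepsilon^3},\qquad \varepsilon_T=\inf\{\varepsilon>0:N(\varepsilon)\le T\}.$$

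For $c\ge1$ we have $N(\varepsilon)/c^3\le N(c\varepsilon)\le N(\varepsilon)/c$.

## 2 Our algorithm

AUDIT-STORM works in rounds. Each round runs normalized STORM, measures how well the estimator tracked the gradient, and decides whether to keep the result.

The inputs are $x_1$, the budget $T$, a unit $b_0>0$ and an integer $L\ge\log_2T$. The defaults are $b_0=1$ and $L=\lceil\log_2T\rceil$. Let $m=2^J$ be the largest power of two with $2^{14}L^3m\le T$, and let $n=L^2m$. If $T<2^{14}L^3$, the algorithm returns $x_1$.

We write $\bar g_k(x)$ for the mean of $k$ fresh stochastic gradients at $x$. We write $\mathrm{Norm}(x)$ for a median of $4L$ independent copies of $\|\bar g_m(x)\|$.

> **Algorithm 1: AUDIT-STORM**
>
> Set $z=x_1$, $\lambda=\mathrm{Norm}(x_1)$, $a=1$, $b=2^Lb_0$ and $\mathcal C=\{x_1\}$. Perform $400L$ rounds of the following steps.
>
> 1. Set $\eta=\lambda\sqrt a/b$, $a_t=\max\{a,1/t\}$ and $y_1=z$.
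> 2. For $t=1,\dots,n$, draw independent samples $\xi_t,\xi_t'$ and compute
> $$\begin{aligned}d_t&=g(y_t,\xi_t)+(1-a_t)\big(d_{t-1}-g(y_{t-1},\xi_t)\big),\\ q_t&=(1-a_t)q_{t-1}+a_t\big(g(y_t,\xi_t)-g(y_t,\xi_t')\big),\\ y_{t+1}&=y_t-\eta\,d_t/\|d_t\|.\end{aligned}$$
> 3. Let $D=\frac1n\sum_t\min\{\|d_t\|,\lambda\}$ and $S=\frac1n\sum_t\|q_t\|$. Obtain $\widehat{\mathcal E}$ from Algorithm 2.
> 4. If $\widehat{\mathcal E}\le\lambda/16$:
>    - *Move* if $D\ge\lambda/2$: set $z\leftarrow y_{n+1}$, $a\leftarrow\min\{1,2a\}$ and $b\leftarrow b/2$.
>    - *Refine* otherwise: add to $\mathcal C$ the points $y(u)$, defined below, for $4L$ independent uniform $u\in[0,1)$. Set $\lambda\leftarrow\lambda/2$.
>
>    If instead $\widehat{\mathcal E}>\lambda/16$:
>    - *Reject the momentum* if $S>\lambda/100$: set $a\leftarrow a/2$.
>    - *Reject the step* otherwise: set $b\leftarrow2b$.
>
> Compute $\mathrm{Norm}(x)$ afresh for each $x\in\mathcal C$. **Output** a minimizer $x_{\rm out}$.

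Since $a_1=1$, the terms with index $0$ are absent. If $d_t=0$, we read $d_t/\|d_t\|$ as a fixed unit vector.

For $u=(t-1+\theta)/n$ with $\theta\in[0,1)$, put $y(u)=(1-\theta)y_t+\theta y_{t+1}$ and $d(u)=d_t$. The audit estimates the mean tracking error along this path,

$$\mathcal E=\int_0^1\|d(u)-\nabla F(y(u))\|\,du.$$

> **Algorithm 2: Audit**
>
> Return a median $\widehat{\mathcal E}$ of $4L$ independent copies of $V=V_0+\dots+V_J$, whose independent summands are as follows.
>
> - For $i=1,\dots,m$, let $I_i=[\frac{i-1}m,\frac im)$. Draw $U_i$ uniformly from $I_i$, and take $g_i=\bar g_1(y(U_i))$ and $h_i=\bar g_1(y(\frac{i-1}m))$. Then $V_0$ is the mean of
> $$X_i=\|d(U_i)-g_i\|-\|d(U_i)-h_i\|+m\int_{I_i}\|d(u)-h_i\|\,du.$$
> - For $j=1,\dots,J$, the term $V_j$ is the mean of $m2^{-j}$ independent copies of
> $$Y_j=\|d(U)-\bar g_{2^j}(y(U))\|-\|d(U)-\bar g_{2^{j-1}}(y(U))\|,$$
> where $U$ is uniform on $[0,1)$.

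The last term of $X_i$ is an average of $L^2$ known numbers and needs no further evaluations. A copy of $V$ costs $(2+\frac32J)m\le2Lm$ evaluations, so a round costs at most $11n$. There are at most $1600L^2+2$ calls to Norm. The total cost is therefore at most $(4400+6408)L^3m\le T$.

**Theorem 2.1.** *There is an absolute constant $C$ with the following property. Under Assumptions 1–3, suppose that $L\ge\max\{\log_2T,|\log_2(\beta/b_0)|\}$ and $T\ge CL^9$. Then*

$$\big(\mathbb E\|\nabla F(x_{\rm out})\|^2\big)^{1/2}\le C\Big(\varepsilon_T+\frac{\sigma L^2}{\sqrt T}\Big).$$

*The right-hand side also bounds $\|\nabla F(x_{\rm out})\|$ with probability at least $1-2^{-L}$.*

Under these hypotheses, accuracy $\varepsilon$ is thus reached once $T$ exceeds an absolute constant times

$$\frac{\beta\Delta_\varepsilon}{\varepsilon^2}+\frac{\beta\sigma\Delta_\varepsilon}{\varepsilon^3}+\frac{\sigma^2L^4}{\varepsilon^2}.\tag{4}$$

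With the default inputs, the hypotheses hold when $T\ge\max\{T_0,\beta,1/\beta\}$ for an absolute constant $T_0$. Some dependence on an unknown scale is unavoidable, even with exact gradients [13, Proposition 1].

The next three corollaries use Assumptions 1–3, the default inputs and this range of $T$. We write $\mathcal R_T=(\mathbb E\|\nabla F(x_{\rm out})\|^2)^{1/2}$.

**Corollary 2.2 (worst case).** *With an absolute implied constant,*

$$\mathcal R_T=O\Big(\Big(\frac{\beta\sigma\Delta}{T}\Big)^{1/3}+\frac{\sqrt{\beta\Delta}+\sigma\log^2T}{\sqrt T}\Big).$$

**Corollary 2.3 (few near-critical values).**

1. *We have $\limsup_{T\to\infty}T^{1/3}\mathcal R_T\le C(\beta\sigma\Delta_0)^{1/3}$. In particular, $\mathcal R_T=o(T^{-1/3})$ if $\{F\le F(x_1)\}$ is bounded and the critical values of $F$ have measure zero. The latter holds for every $F\in C^d(\mathbb R^d)$.*
2. *Suppose $|\{v\le F(x_1):s(v)\le r\}|\le\kappa r^\alpha$ for all $r>0$, where $0<\alpha<1$. Then $\mathcal R_T=O(T^{-1/(3-\alpha)})$, with a constant depending only on $\beta,\sigma,\kappa,\alpha$.*

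**Corollary 2.4 (finite length).** *With an absolute implied constant,*

$$\mathcal R_T=O\Big(\frac{\beta\ell}{T}+\frac{\sqrt{\beta\sigma\ell}+\sigma\log^2T}{\sqrt T}\Big).$$

*Moreover, $\ell<\infty$ if $\{F\le F(x_1)\}$ is bounded and $F$ is real analytic, semialgebraic, or definable in an o-minimal structure.*

For example, Corollary 2.4 covers the regularized sigmoid loss $f(x,\xi)=(1+e^{\langle\xi,x\rangle})^{-1}+\mu\|x\|^2$, for any $\mu>0$ and any bounded distribution of $\xi$.

The last theorem shows that (4) is optimal, apart from the factor $L^4$ in its third term.

**Theorem 2.5.** *There is an absolute constant $c>0$ with the following property. Let $\psi:(0,\infty)\to(0,\infty)$ be nondecreasing, with $\psi(r)/r$ nonincreasing. Let $\beta,\varepsilon>0$ and $\sigma\ge0$ satisfy $\varepsilon^2\le c\beta\psi(\varepsilon)$, and let*

$$T\le c\Big(\frac{\beta\psi(\varepsilon)}{\varepsilon^2}+\frac{\beta\sigma\psi(\varepsilon)}{\varepsilon^3}+\frac{\sigma^2}{\varepsilon^2}\Big).$$

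*In a suitable dimension, every randomized algorithm using at most $T$ evaluations has $\Pr[\|\nabla F(x_{\rm out})\|>\varepsilon]\ge1/3$ on some instance that satisfies Assumptions 1–3 and $\Delta_r\le\psi(r)$ for all $r>0$.*

Since $|\{v\le F(x_1):s(v)\le r\}|\le\Delta_r$, the choice $\psi(r)=\kappa r^\alpha$ shows that the exponent in Corollary 2.3(2) is optimal.

## 3 Overview of main ideas and analysis

This section is informal. Complete proofs are in the appendix.

### 3.1 Non-adaptive algorithm

**Key idea:** We measure progress by the potential

$$P_\lambda(x)=\int_{F^*}^{F(x)}\frac{dv}{\max\{s(v),\lambda\}},\qquad\text{for which }P_\lambda(x_1)=\frac{\Delta_\lambda}{\lambda}.$$

The integrand is large enough that an accurate normalized step lowers $P_\lambda$ by at least about its length, provided the gradient norm exceeds $\lambda$. The integrand is also at most $1/\lambda$, which limits the damage from inaccurate steps.

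For one run of $n$ steps with $\lambda=\varepsilon$, Lemmas B.1 and B.3 give, at a uniform point of the path,

$$\mathbb E\min\{\|\nabla F(y(U))\|,\varepsilon\}\le\frac{\Delta_\varepsilon}{n\eta}+O\Big(\sigma\sqrt a+\frac{\beta\eta}{\sqrt a}+\frac{\sigma}{\sqrt n}\Big).$$

**Ideal choices:** Take $\sqrt a\asymp\varepsilon/(\varepsilon+\sigma)$ and $\eta=\varepsilon\sqrt a/b$ with $b\asymp\beta$. The right-hand side is then a small multiple of $\varepsilon$ once $n\gtrsim N(\varepsilon)+\sigma^2/\varepsilon^2$.

### 3.2 Adaptive algorithm

**What to test:** A line search would test whether $F$ decreased. That test does not certify enough progress in $P_\lambda$, because the whole decrease might come from a short, steep part of the path. We cannot evaluate $P_\lambda$, since $s$ is unknown. However, a small $\mathcal E$ together with a large $D$ certifies progress whatever $s$ is.

**How to test it:** Estimating $\nabla F$ at every iterate would be too expensive. The audit takes single gradients along the whole path and larger batches at fewer points. It estimates $\mathcal E$ with noise error $\widetilde O(\sigma/\sqrt n)$ at cost $O(n)$.

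**Adjusting the parameters:** After a failed audit, $S$ indicates whether the momentum or the step was at fault. Each parameter then drifts toward its ideal value, so a constant fraction of the rounds move at the ideal speed or faster.

**Keeping the audit reliable:** The audit can miss features of $F$ if the steps are much too long. Steps grow only after a move, and no move is longer than $4\Delta_\varepsilon/\varepsilon$. This keeps the steps in the range where the audit is accurate.

## 4 Conclusion

For fully-adaptive VR, the effective gap determines the cost of finding a stationary point, and $T^{-1/3}$ is the slowest of a range of optimal rates. Our contribution is theoretical. The absolute constants are large, and the algorithm needs its budget in advance, stores one round of iterates, and uses large batches in its tests. We do not know whether a single-loop method can match (4), or how far the factor $L^4$ can be reduced.

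## A Appendix outline

- Section B analyzes a single round.
- Section C proves Theorem 2.1.
- Section D proves the corollaries.
- Section E proves Theorem 2.5.
- Section F records two standard inequalities.

## B Basic analysis

In statements about a round, we condition on everything that precedes it and assume $\lambda>0$. The definition of $m$ gives $L\ge14$ and $1+\ln n\le L$.

### B.1 The potential

Let $H=\int_0^1\min\{\|\nabla F(y(u))\|,\lambda\}\,du$.

**Lemma B.1.** *For every realization of a round, $|H-D|\le\mathcal E$ and*

$$P_\lambda(y_1)-P_\lambda(y_{n+1})\ge\frac{n\eta}{\lambda}(H-2\mathcal E).$$

*Proof.* The first claim holds because $x\mapsto\min\{\|x\|,\lambda\}$ is 1-Lipschitz.

For a continuous, piecewise $C^1$ function $\phi$ and a bounded Borel function $w$,

$$\int_{\phi(0)}^{\phi(1)}w(v)\,dv=\int_0^1w(\phi(u))\phi'(u)\,du.$$

Indeed, this holds for continuous $w$ and is preserved under bounded pointwise limits. Taking $\phi=F\circ y$ and $w=1/\max\{s,\lambda\}$ gives

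$$P_\lambda(y_1)-P_\lambda(y_{n+1})=n\eta\int_0^1w(F(y(u)))\Big\langle\nabla F(y(u)),\frac{d(u)}{\|d(u)\|}\Big\rangle du.$$

Fix $u$ and put $e=d(u)-\nabla F(y(u))$. The inner product is at least $\|d(u)\|-\|e\|\ge\|\nabla F(y(u))\|-2\|e\|$, also when $d(u)=0$.

Since $s(F(x))\le\|\nabla F(x)\|$, we have $w(F(x))\|\nabla F(x)\|\ge\min\{\|\nabla F(x)\|,\lambda\}/\lambda$. We bound the error term using $0\le w\le1/\lambda$ and integrate. ∎

**Lemma B.2.** *Let $G=\|\nabla F(x_1)\|$. If $0<\varepsilon\le G$, then $G\le6\varepsilon N(\varepsilon)$.*

*Proof.* Move from $x_1$ in the direction $-\nabla F(x_1)/G$ for a distance $G/(2\beta)$. On this segment $F$ decreases at rate at least $G/2$, and the gradient norm is at most $3G/2$. Thus $s\le3G/2$ on a subinterval of $[F^*,F(x_1)]$ of length $G^2/(4\beta)$. Hence $\Delta_\varepsilon\ge G\varepsilon/(6\beta)$, and the claim follows from $N(\varepsilon)\ge\beta\Delta_\varepsilon/\varepsilon^2$. ∎

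### B.2 Variance reduction analysis

Write $\zeta(x,\xi)=g(x,\xi)-\nabla F(x)$. Starting from $p_0=0$ and $r_1=0$, define

$$p_t=(1-a_t)p_{t-1}+a_t\zeta(y_t,\xi_t),\qquad r_t=(1-a_t)\big(r_{t-1}+\zeta(y_t,\xi_t)-\zeta(y_{t-1},\xi_t)\big).$$

By induction, $d_t-\nabla F(y_t)=p_t+r_t$. Put $\bar p=\frac1n\sum_t\|p_t\|$ and $\bar r=\beta\eta+\frac1n\sum_t\|r_t\|$. Each step has length $\eta$, so smoothness gives

$$\mathcal E\le\bar p+\bar r.\tag{5}$$

**Lemma B.3.** *For every $\delta>0$,*

$$\mathbb E\,\bar r\le\frac{2\beta\lambda}{b},\qquad \mathbb E\,S\le2\sigma\sqrt a+\frac{4\sigma}{\sqrt n},\qquad \Pr[\bar p>S+\delta]\le\frac{\sigma^2}{m\delta^2}.$$

*Moreover, $\mathbb E\,\bar p\le\mathbb E\,S$.*

*Proof.* The noise difference in $r_t$ is conditionally centered and has second moment at most $\beta^2\eta^2$. Therefore

$$\mathbb E\|r_t\|^2\le(1-a)\big(\mathbb E\|r_{t-1}\|^2+\beta^2\eta^2\big).$$

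This yields $\mathbb E\|r_t\|^2\le\beta^2\eta^2/a=(\beta\lambda/b)^2$. Since also $\beta\eta\le\beta\lambda/b$, the first bound follows.

Next, write $p_t=\sum_{i\le t}w_{t,i}\zeta(y_i,\xi_i)$, where $w_{t,i}=a_i\prod_{j=i+1}^t(1-a_j)$. These weights sum to one because $a_1=1$. They are nondecreasing in $i$ because $1/a_{i+1}\le1/a_i+1$. Consequently

$$w_{t,i}\le\min\Big\{a_t,\frac1{t-i+1}\Big\}.$$

We have $q_t=p_t-p_t'$, where $p_t'=\sum_{i\le t}w_{t,i}\zeta(y_i,\xi_i')$. By orthogonality of martingale differences, both $p_t$ and $p_t'$ have second moment at most $\sigma^2\sum_iw_{t,i}^2\le\sigma^2a_t$. Thus $\mathbb E\|q_t\|\le2\sigma(\sqrt a+t^{-1/2})$. Averaging gives the second bound.

Finally, condition on $\xi_1,\dots,\xi_n$. This fixes the path and all $p_t$, and leaves the $\xi_i'$ independent. By Jensen's inequality, the conditional mean of $S$ is at least $\bar p$.

Replacing $\xi_i'$ by an independent copy $\xi_i''$ changes $S$ by at most

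$$\frac1n\sum_{t\ge i}w_{t,i}\,\|g(y_i,\xi_i')-g(y_i,\xi_i'')\|\le\frac Ln\|g(y_i,\xi_i')-g(y_i,\xi_i'')\|.$$

By Lemma F.2, the conditional variance of $S$ is at most $\sigma^2L^2/n=\sigma^2/m$. Chebyshev's inequality gives the third bound. ∎

### B.3 Accuracy of the audit

**Lemma B.4.** *Conditionally on the samples of Step 2,*

$$\big(\mathbb E(V-\mathcal E)^2\big)^{1/2}\le\frac{6\sigma\sqrt L+\beta\eta L^2}{\sqrt m}.$$

*Proof.* Let $\mu_j=\int_0^1\mathbb E\|d(u)-\bar g_{2^j}(y(u))\|\,du$. Since $U_i$ is independent of $h_i$, the last two terms of $X_i$ cancel in expectation. Hence $\mathbb EV_0=\mu_0$. Also $\mathbb EV_j=\mu_j-\mu_{j-1}$ for $j\ge1$. Therefore

$$|\mathbb EV-\mathcal E|=|\mu_J-\mathcal E|\le\sigma/\sqrt m.$$

The triangle inequality gives $|Y_j|\le\|\bar g_{2^j}(y(U))-\bar g_{2^{j-1}}(y(U))\|$. Thus $\mathbb EY_j^2\le3\sigma^22^{-j}$ and $\operatorname{Var}V_j\le3\sigma^2/m$.

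For $V_0$, let $G_i=\nabla F(y(\frac{i-1}m))$ and consider the deterministic number $c_i=m\int_{I_i}\|d(u)-G_i\|\,du$. Then

$$|X_i-c_i|\le\|g_i-h_i\|+\|h_i-G_i\|.$$

The part of the path over $I_i$ has length $\eta L^2$. So the right-hand side has root mean square at most $3\sigma+\beta\eta L^2$. By independence, $\operatorname{Var}V_0\le(3\sigma+\beta\eta L^2)^2/m$.

Adding the bias and the standard deviations of $V_0$ and $\sum_{j\ge1}V_j$ gives $((4+\sqrt{3J})\sigma+\beta\eta L^2)/\sqrt m$. Finally, $4+\sqrt{3J}\le6\sqrt L$. ∎

## C Analysis of AUDIT-STORM

Let $C_0$ be a large absolute constant. Assume $T\ge C_0L^9$, and fix any

$$\varepsilon>C_0\big(\varepsilon_T+\sigma L^2/\sqrt T\big).$$

Then $N(\varepsilon)\le N(\varepsilon/C_0)/C_0\le T/C_0$. Since $T<2^{15}L^3m=2^{15}Ln$, we can choose $C_0$ so that

$$\sigma\sqrt{L/m}\le10^{-4}\varepsilon,\qquad L^3/\sqrt m\le10^{-4},\qquad N(\varepsilon)\le2^{-28}Ln.\tag{6}$$

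Together with $Ln\le T\le2^L$, Lemma B.2 gives

$$G\le2^L\varepsilon.\tag{7}$$

Let $a^*$ be the largest number in $\{1,\frac12,\frac14,\dots\}$ with $2^{13}\sigma\sqrt{a^*}\le\varepsilon$. Let $b^*$ be the smallest number of the form $2^jb_0$, $j\in\mathbb Z$, with $b^*\ge2^{13}\beta$. Either $a^*=1$ or $1/a^*<2^{27}\sigma^2/\varepsilon^2$. With (6), this gives

$$\frac1{a^*}\le m\le2^L,\qquad \sqrt{a^*}\ge\frac{\varepsilon}{2^{14}(\varepsilon+\sigma)},\qquad b^*<2^{14}\beta.\tag{8}$$

We use three terms.

- A round is *regular* if it starts with $\lambda\ge\varepsilon$ and $\beta\sqrt a/b\le L$.
- Its audit is *accurate* if $|\widehat{\mathcal E}-\mathcal E|\le\lambda/48$.
- A *false alarm* is a regular round that rejects the momentum while $a\le a^*$, or rejects the step while $b\ge b^*$.

### C.1 The good event

**Lemma C.1.** *Given the past, a regular round has an inaccurate audit with probability at most $16^{-L}$. It is a false alarm with probability at most $1/20$.*

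*Proof.* Regularity gives $\beta\eta\le L\lambda$. By (6), the bound in Lemma B.4 is at most $7\cdot10^{-4}\lambda\le\lambda/192$. Lemma F.1 proves the first claim.

Suppose $a\le a^*$. By Lemma B.3, Markov's inequality and (6),

$$\Pr[S>\lambda/100]\le\frac{200}{2^{13}}+\frac{400\sigma}{\varepsilon L\sqrt m}\le0.03.$$

Suppose $b\ge b^*$ and the step is rejected after an accurate audit. Then $\mathcal E>\lambda/24$ and $S\le\lambda/100$. By (5), either $\bar p>S+\lambda/100$ or $\bar r>\lambda/50$. Lemma B.3 and (6) bound the probabilities of these events by $10^{-4}$ and $100/2^{13}$.

The sum $0.03+10^{-4}+100/2^{13}+16^{-L}$ is less than $1/20$. ∎

Let $\mathcal G$ be the event that all of the following hold.

1. The initial value of $\lambda$ is within $\varepsilon$ of $G$.
2. Every regular round has an accurate audit.
3. Every regular round that refines from tolerance $\lambda$ adds a point with $\|\nabla F\|<\lambda$ to $\mathcal C$.
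4. The number $Z$ of false alarms is at most $40L$.

**Lemma C.2.** $\Pr[\mathcal G]\ge1-4^{-L}$.

*Proof.* The estimate $\|\bar g_m(x)\|$ of $\|\nabla F(x)\|$ has root mean square error at most $\sigma/\sqrt m\le\varepsilon/4$. By Lemma F.1, item 1 fails with probability at most $16^{-L}$. By Lemma C.1, item 2 fails with probability at most $400L\cdot16^{-L}$.

In a refinement with an accurate audit, $\mathcal E\le\lambda/12$ and $D<\lambda/2$. Lemma B.1 gives $H\le7\lambda/12$. Hence $\|\nabla F(y(u))\|\ge\lambda$ on a set of measure at most $7/12$. All $4L$ new points fall in this set with probability at most $(7/12)^{4L}\le8^{-L}$.

Successive conditioning gives $\mathbb E\,2^Z\le(21/20)^{400L}\le e^{20L}$. So item 4 fails with probability at most $e^{20L}2^{-40L}\le8^{-L}$.

The total is at most $(800L+2)8^{-L}$, which is at most $4^{-L}$ for $L\ge14$. ∎

### C.2 Length of the accepted path

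**Lemma C.3.** *On $\mathcal G$, every round that starts with $\lambda\ge\varepsilon$ is regular. The moves among these rounds satisfy*

$$\sum_{\rm moves}n\eta\le\frac{4\Delta_\varepsilon}{\varepsilon}.\tag{9}$$

*Proof.* A regular move has $\mathcal E\le\lambda/12$ and $D\ge\lambda/2$. Thus $H-2\mathcal E\ge D-3\mathcal E\ge\lambda/4$. By Lemma B.1, the move lowers $P_\lambda$ by at least $n\eta/4$. In particular, it lowers $F$.

The integrand of $P_\varepsilon$ is at least that of $P_\lambda$, so the move also lowers $P_\varepsilon$ by at least $n\eta/4$. Only moves change $z$. Since $P_\varepsilon\ge0$ and $P_\varepsilon(x_1)=\Delta_\varepsilon/\varepsilon$, inequality (9) holds over any initial segment of regular rounds.

The tolerance never increases, so the rounds with $\lambda\ge\varepsilon$ form an initial segment. We prove their regularity by induction. Initially $\beta\sqrt a/b\le1$. This ratio increases only at a move, and then by a factor of at most $2\sqrt2<3$. At the start of a regular move, (9) and (6) give

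$$\frac{\beta\sqrt a}{b}=\frac{\beta\eta}{\lambda}\le\frac{4\beta\Delta_\varepsilon}{n\varepsilon^2}\le\frac{4N(\varepsilon)}n\le\frac L3.$$

Hence the ratio is still at most $L$ after the move. ∎

### C.3 Counting the rounds

**Lemma C.4.** *On $\mathcal G$, some $x\in\mathcal C$ satisfies $\|\nabla F(x)\|\le2\varepsilon$.*

*Proof.* We first show that the final tolerance is below $\varepsilon$. Suppose it is not. Then all rounds are regular. The initial tolerance is at most $(2^L+1)\varepsilon$ by (7), so there are at most $L+1$ refinements.

Consider the integers $i=\log_2(a^*/a)$ and $j=\log_2(b/b^*)$. By (8) and $|\log_2(\beta/b_0)|\le L$, their initial values satisfy $-L\le i\le0$ and $-14\le j\le2L$. They change as follows.

- Rejecting the momentum raises $i$ by one. It is a false alarm exactly when $i\ge0$ beforehand.
- Rejecting the step raises $j$ by one. It is a false alarm exactly when $j\ge0$ beforehand.
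- A move lowers $j$ by one. It also lowers $i$ by one, unless $a=1$, in which case $i\le0$.

Let $M$ be the number of moves, and write $i^\pm=\max\{\pm i,0\}$.

The sum $i^-+j^-$ starts at no more than $2L$. It increases only at moves, by at most two each time. It drops by one at every rejection that is not a false alarm. So there are at most $2L+2M+Z$ rejections. Counting all rounds gives

$$400L\le M+(L+1)+(2L+2M+40L),$$

and hence $M\ge118L$.

The sum $i^++j^+$ also starts at no more than $2L$. It increases only at false alarms, by one each time. It drops at every move at whose start it is positive. There are therefore at most $2L+Z\le42L$ such moves.

It follows that at least $76L$ moves start with $a\ge a^*$ and $b\le b^*$. By (8), each of them has

$$\eta\ge\frac{\varepsilon\sqrt{a^*}}{b^*}\ge\frac{\varepsilon^2}{2^{28}\beta(\varepsilon+\sigma)}.$$

Substituting into (9) yields $N(\varepsilon)\ge19\cdot2^{-28}Ln$, which contradicts (6).

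So the final tolerance is below $\varepsilon$. If the initial tolerance was already below $\varepsilon$, then $G\le2\varepsilon$ and $x_1$ is the required point. Otherwise some regular round refines from a tolerance in $[\varepsilon,2\varepsilon)$, and item 3 of $\mathcal G$ supplies the point. ∎

### C.4 Combining the bounds and the final proof

*Proof of Theorem 2.1.* Using the final calls to Norm, define

$$B=\min_{x\in\mathcal C}\|\nabla F(x)\|,\qquad W=\max_{x\in\mathcal C}\big|\mathrm{Norm}(x)-\|\nabla F(x)\|\big|.$$

Then $\|\nabla F(x_{\rm out})\|\le B+2W$.

The set $\mathcal C$ has at most $1+1600L^2\le4^L$ points. Conditioning on it and applying Lemma F.1 gives

$$\Pr[W>t\varepsilon]\le4^L(2t)^{-4L}=4^{-L}t^{-4L}\qquad(t\ge1).$$

With Lemmas C.2 and C.4, we obtain $\|\nabla F(x_{\rm out})\|\le4\varepsilon$ with probability at least $1-2\cdot4^{-L}\ge1-2^{-L}$.

Integrating the tail bound gives $\mathbb EW^2\le2\varepsilon^2$. Since $x_1\in\mathcal C$, we always have $B\le G$. By (7),

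$$\mathbb EB^2\le4\varepsilon^2+4^{-L}G^2\le5\varepsilon^2.$$

The root mean square of $\|\nabla F(x_{\rm out})\|$ is therefore at most $(\sqrt5+2\sqrt2)\varepsilon\le6\varepsilon$.

The algorithm does not depend on $\varepsilon$. Letting $\varepsilon$ decrease to $C_0(\varepsilon_T+\sigma L^2/\sqrt T)$ proves both claims with $C=6C_0$. ∎

## D Proofs of the corollaries

*Proof of Corollary 2.2.* Since $\Delta_\varepsilon\le\Delta$, each term of $N(\varepsilon)$ is at most $T/2$ once

$$\varepsilon>\sqrt{2\beta\Delta/T}+(2\beta\sigma\Delta/T)^{1/3}.$$

Apply Theorem 2.1. ∎

*Proof of Corollary 2.3.* Let $c^3>\beta\sigma\Delta_0$. By (3), $N(cT^{-1/3})/T\to\beta\sigma\Delta_0/c^3<1$. Thus $\varepsilon_T\le cT^{-1/3}$ for large $T$. Also $\sigma L^2/\sqrt T=o(T^{-1/3})$, which proves the limit bound.

If the sublevel set is bounded, the infimum in (1) is attained for $v\in[F^*,F(x_1)]$. Every zero of $s$ in this interval is then a critical value. For $F\in C^d(\mathbb R^d)$, the critical values have measure zero by the Morse–Sard theorem.

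For the second part, the layer-cake formula gives

$$\Delta_\varepsilon=\int_0^1\big|\{v\le F(x_1):s(v)<\varepsilon/t\}\big|\,dt\le\frac{\kappa\varepsilon^\alpha}{1-\alpha}.$$

Hence $\varepsilon_T=O(T^{-1/(2-\alpha)}+T^{-1/(3-\alpha)})$. The term $\sigma L^2/\sqrt T$ is of lower order because $\alpha<1$. ∎

*Proof of Corollary 2.4.* From $\Delta_\varepsilon\le\varepsilon\ell$ we get $\varepsilon_T\le2\beta\ell/T+\sqrt{2\beta\sigma\ell/T}$. This proves the rate.

For finiteness we use the gradient inequality of Łojasiewicz [20] for analytic functions, and of Kurdyka [17] for $C^1$ definable functions, which include the semialgebraic ones. It states that each $\bar x$ has an open neighborhood $O$, a number $\delta>0$ and a continuous increasing function $\varphi:[0,\delta]\to[0,\infty)$, of class $C^1$ on $(0,\delta)$, such that

$$\varphi'(|F(x)-F(\bar x)|)\,\|\nabla F(x)\|\ge1\quad\text{for }x\in O\text{ with }0<|F(x)-F(\bar x)|<\delta.$$

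Shrink $O$ so that $|F-F(\bar x)|<\delta$ on it. Cover the compact sublevel set by finitely many such neighborhoods, and let $v_i$ be the values of $F$ at their centers. For every $v\in[F^*,F(x_1)]$ other than the $v_i$,

$$\frac1{s(v)}\le\sum_{i:\,|v-v_i|<\delta_i}\varphi_i'(|v-v_i|).$$

Integration gives $\ell\le2\sum_i\varphi_i(\delta_i)<\infty$. ∎

## E The lower bound

The lower bound of [1] controls $\Delta$, but it does not control $\Delta_r$ as $r\to0$. We show that all near-critical points of its instance have low function values, and then flatten the function at those values. Throughout, $x_1=0$.

### E.1 The chain construction

Let $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>1/2$, and $\Psi(t)=0$ otherwise. Let $\Phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}du$. For $y\in\mathbb R^K$, with $y_0=1$, the chain of [4] is

$$f_K(y)=\sum_{i=1}^K\big[\Psi(-y_{i-1})\Phi(-y_i)-\Psi(y_{i-1})\Phi(y_i)\big].$$

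For $\xi\sim\mathrm{Bernoulli}(p)$, the oracle of [1] is

$$[g_K(y,\xi)]_i=\partial_if_K(y)\big(1+\Theta_i(y)(\xi/p-1)\big),\qquad \Theta_i(y)=\Lambda\Big(1-\big(\textstyle\sum_{j\ge i}\Lambda(|y_j|)^2\big)^{1/2}\Big).$$

Here $\Lambda$ is their smooth step function, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[1/2,\infty)$.

Let $R=230\sqrt K$ and $\rho(x)=x/\sqrt{1+\|x\|^2/R^2}$. Let $\mathrm D\rho$ denote the Jacobian of $\rho$, which is symmetric. For a $d\times K$ matrix $U$ with orthonormal columns $u_i$, define

$$\widehat F(x)=f_K(U^\top\rho(x))+\frac{\|x\|^2}{10},\qquad \widehat g(x,\xi)=\mathrm D\rho(x)\,U\,g_K(U^\top\rho(x),\xi)+\frac x5.\tag{10}$$

We use the following facts from [1, Sections 3–4]. The third is their Lemma 5 applied to $g_K$, with failure probability $1/4$.

- **(A)** $f_K\ge-12K$ and $\|\nabla f_K\|_\infty\le23$.
- **(B)** The oracle $\widehat g$ is unbiased for $\nabla\widehat F$ and has variance at most $23^2(1-p)/p$. It satisfies Assumption 3 with constant $c_1/\sqrt p$, where $c_1$ is absolute.
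- **(C)** Fix a chain length $K'$, a bound on the norms of queries, and a bound on the number of queries per sample. Let $d$ be large enough, and let $U'$ be a uniformly random $d\times K'$ matrix with orthonormal columns. Run any randomized algorithm obeying these bounds with the oracle $U'g_{K'}(U'^\top x,\xi)$. With probability at least $3/4$, all queries made for its first $(K'-\ln8)/(2p)$ samples satisfy $|\langle u'_{K'},x\rangle|\le1/4$.

**Lemma E.1.** *If $\|\nabla\widehat F(x)\|<1/10$, then $\widehat F(x)\le-2K$.*

*Proof.* Put $\gamma=(1+\|x\|^2/R^2)^{-1/2}$ and $y=\gamma U^\top x$. We have $\mathrm D\rho=\gamma(I-\rho\rho^\top/R^2)$, whose norm is at most $\gamma$. If $\|x\|\ge R/2$, then $\gamma<0.9$ and

$$\|\nabla\widehat F(x)\|\ge R/10-0.9\cdot23\sqrt K>1.$$

So $\|x\|<R/2$ and $\gamma^2>4/5$. Direct computation gives

$$\nabla\widehat F(x)=\gamma U\nabla f_K(y)+\tau x,\qquad \tau=\frac15-\frac{\gamma^2\langle y,\nabla f_K(y)\rangle}{R^2}.$$

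By (A) and $\|y\|\le R$, we have $\tau\in[0.1,0.3]$. For each $i$,

$$\big|\gamma\,\partial_if_K(y)+\tau y_i/\gamma\big|=|\langle u_i,\nabla\widehat F(x)\rangle|<1/10.\tag{11}$$

All partial derivatives of $f_K$ are nonpositive, because

$$-\partial_if_K=\big(\Psi(y_{i-1})+\Psi(-y_{i-1})\big)\Phi'(y_i)+\Psi'(y_i)\Phi(y_{i+1})+\Psi'(-y_i)\Phi(-y_{i+1}).$$

The last two terms are absent when $i=K$.

Suppose $i$ is the first index with $y_i<1$. If $y_i\le-1$, the quantity inside the first absolute value in (11) is at most $-1/10$. If $|y_i|<1$, then $\partial_if_K\le-\Psi(1)\Phi'(y_i)\le-1$, and that quantity is at most $-\gamma+0.3/\gamma<-1/2$. Both cases contradict (11). Hence all $y_i\ge1$, and so $\tau\ge1/5$.

If some $y_i\ge3$, then

$$|\partial_if_K|\le e\,\Phi'(3)+\frac{4e}{125}\sqrt{2\pi e}<\frac12,\qquad \frac{\tau y_i}{\gamma}\ge\frac35.$$

This again contradicts (11). Therefore $\|U^\top x\|^2\le9K/\gamma^2\le11.25K$.

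The component $x_\perp$ orthogonal to the columns of $U$ satisfies $\tau\|x_\perp\|<1/10$, so $\|x_\perp\|<1/2$. Finally, $f_K(y)\le-K\Phi(1)\le-3.4K$. Altogether,

$$\widehat F(x)\le-3.4K+1.125K+0.025\le-2K.\qquad\blacksquare$$

### E.2 Flattening the instance

Let $h(-2K)=0$ and $h'(t)=\min\{1,\max\{0,2+t/K\}\}$. Define

$$\widetilde F=h\circ\widehat F,\qquad \chi=h'\circ\widehat F,\qquad \widetilde g=\chi\,\widehat g.$$

**Lemma E.2.** *The oracle $\widetilde g$ is unbiased for $\nabla\widetilde F$ and has variance at most $23^2(1-p)/p$. It satisfies Assumption 3 with constant $c_2/\sqrt p$, where $c_2$ is absolute. The function $\widetilde F$ has $\Delta\le2K$ and $\ell\le20K$.*

*Proof.* Unbiasedness and the variance bound follow from (B) and $0\le\chi\le1$.

On $\{\widehat F\le-K\}$, fact (A) gives $\|x\|^2\le110K$, and hence $\|\nabla\widehat F\|\le26\sqrt K$. Outside this set $\chi=1$. So $\chi$ is $26/\sqrt K$-Lipschitz. For $\widehat F(x)\le\widehat F(x')$, write

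$$\widetilde g(x,\xi)-\widetilde g(x',\xi)=\chi(x')\big(\widehat g(x,\xi)-\widehat g(x',\xi)\big)+\big(\chi(x)-\chi(x')\big)\widehat g(x,\xi).$$

The second term vanishes unless $\widehat F(x)\le-K$. In that case $\widehat g(x,\xi)$ has root mean square at most $26\sqrt K+23/\sqrt p$. Thus $c_2=c_1+1274$ suffices.

Since $h\ge0$ and $\widehat F(0)<0$, we have $\Delta\le h(0)\le2K$. For $t>-2K$, the level set $\{\widetilde F=h(t)\}$ equals $\{\widehat F=t\}$. Lemma E.1 then gives $s(h(t))\ge h'(t)/10$. Substituting $v=h(t)$,

$$\ell\le\int_{-2K}^0\frac{h'(t)}{s(h(t))}\,dt\le20K.\qquad\blacksquare$$

**Lemma E.3.** *Let $K\ge120$ and $T\le K/(80p)$, and let $d$ be large enough. For every algorithm using at most $T$ evaluations of $\widetilde g$, there is a $U$ with $\Pr[\|\nabla\widetilde F(x_{\rm out})\|\ge1/10]\ge1/2$.*

*Proof.* Draw $U$ uniformly, and let $U'$ consist of its first $K'=\lfloor K/12\rfloor$ columns. Define the *short oracle* by replacing $U,g_K$ in (10) with $U',g_{K'}$, keeping the same $\rho$. Run the algorithm with the short oracle, and count its output as one more query.

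The short oracle at $x$ can be computed from the oracle of (C) at $\rho(x)$, and $\|\rho(x)\|\le R$. Also $T+1\le(K'-\ln8)/(2p)$. By (C), with probability at least $3/4$ all queries satisfy $|\langle u_{K'},\rho(x)\rangle|\le1/4$.

Given $U'$ and this run, each remaining column is uniform on the unit sphere orthogonal to $U'$. By Chebyshev's inequality and a union bound, the probability that $|\langle u_i,\rho(x)\rangle|>1/4$ for some query and some $i>K'$ is at most $16R^2K(T+1)/(d-K')$. This is at most $1/4$ for large $d$.

So with probability at least $1/2$, every query has $|y_i|\le1/4$ for all $i\ge K'$, where $y=U^\top\rho(x)$. Near such a point, the terms of $f_K$ with $i>K'$ vanish. The factors $\Theta_i$ with $i\le K'$ agree for the two chains. Moreover $\widehat F(x)\ge-12K'\ge-K$, so $\chi(x)=1$.

On this event the short oracle agrees with $\widetilde g$ at every query, so the two runs coincide. By Lemma E.1, their common output has $\|\nabla\widetilde F\|\ge1/10$. Averaging over $U$ finishes the proof. ∎

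### E.3 Scaling and the final proof

*Proof of Theorem 2.5.* The hypotheses on $\psi$ give

$$\psi(r)\ge\psi(\varepsilon)\min\{1,r/\varepsilon\}\qquad(r>0).$$

By (3), an instance therefore satisfies $\Delta_r\le\psi(r)$ for all $r$ as soon as

$$\Delta\le\psi(\varepsilon)\quad\text{and}\quad\ell\le\psi(\varepsilon)/\varepsilon.\tag{12}$$

**The chain.** Set

$$\frac1p=1+\Big(\frac{\sigma}{460\varepsilon}\Big)^2,\qquad \mu=\frac{20c_2\varepsilon}{\beta\sqrt p},\qquad K=\Big\lfloor\frac{\psi(\varepsilon)}{40\varepsilon\mu}\Big\rfloor.$$

Suppose $K\ge120$. Take $F(x)=20\varepsilon\mu\widetilde F(x/\mu)$ and $g(x,\xi)=20\varepsilon\widetilde g(x/\mu,\xi)$. By Lemma E.2, Assumptions 1–3 hold, $\Delta\le40\varepsilon\mu K$ and $\ell\le20\mu K$. So (12) holds.

By Lemma E.3, for some $U$ the output has gradient norm at least $2\varepsilon$ with probability at least $1/2$, provided $T\le K/(80p)$. Up to absolute constants, $K/p$ equals $\beta\psi(\varepsilon)(\varepsilon+\sigma)/\varepsilon^3$.

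**Two quadratics.** For $\sigma>0$, take $F_\pm(x)=\frac\beta2x^2\pm2\varepsilon x$ on $\mathbb R$, with $g=F_\pm'+\sigma\xi$ and $\xi$ standard normal. Here $\Delta=2\varepsilon^2/\beta$ and $\ell=2\varepsilon/\beta$. So (12) holds when $c\le1/2$.

The two sets $\{|F_\pm'|\le\varepsilon\}$ are disjoint. Each sample reveals one draw from $\mathcal N(\pm2\varepsilon,\sigma^2)$. By Pinsker's inequality, the two output distributions are within $2\varepsilon\sqrt T/\sigma$ in total variation. If $T\le\sigma^2/(36\varepsilon^2)$, the algorithm fails on one of the two instances with probability at least $1/3$.

**Combining the two.** If $K\ge120$, use the construction that gives the larger bound. If $K<120$, then $\beta\psi(\varepsilon)=O(\varepsilon(\varepsilon+\sigma))$. For small $c$, the hypothesis $\varepsilon^2\le c\beta\psi(\varepsilon)$ then forces $\sigma\ge\varepsilon$. In that case $\beta\psi(\varepsilon)(\varepsilon+\sigma)/\varepsilon^3=O(\sigma^2/\varepsilon^2)$, and the quadratics suffice. ∎

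## F Basic inequalities

**Lemma F.1.** *Let $X_1,\dots,X_k$ be independent, with $\mathbb E(X_i-\mu)^2\le\nu^2$. Any median $M$ of these variables satisfies $\Pr[|M-\mu|>4t\nu]\le(2t)^{-k}$ for $t\ge1$.*

*Proof.* Each event $|X_i-\mu|>4t\nu$ has probability at most $1/(16t^2)$. If the median deviates by more than $4t\nu$, at least $k/2$ of these events occur. A union bound over subsets gives $2^k(16t^2)^{-k/2}=(2t)^{-k}$. ∎

**Lemma F.2 (Efron–Stein inequality).** *Let $S$ be a square-integrable function of independent variables. Let $S^{(i)}$ be obtained by replacing the $i$-th variable with an independent copy. Then $\operatorname{Var}S\le\frac12\sum_i\mathbb E(S-S^{(i)})^2$.*
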